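# Exact Rates for Semi-relaxed Gromov–Wasserstein Learning of Sparse Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The semi-relaxed Gromov–Wasserstein (srGW) barycenter fits $k$ blocks to a network and lets the data choose the block weights. We determine the statistical price of this freedom. For block models on $n$ nodes with edge probabilities at most $\rho$, where $n\rho\gtrsim\log n$, its worst-case risk is of exact order
$$\frac{\rho k^2}{n^2}+\frac1n\min\Big\{k\rho,\ \frac{\log k}{\log(e/\rho)}\Big\}.$$
For $k\le1/\rho$ this is the rate of singular value thresholding, which can exceed the minimax rate by a power of $n$. For Hölder graphons, even an oracle choice of $k$ does not restore optimality. We also find the exact rate under every lower bound on the block weights. Such a constraint recovers the optimal graphon rate across this range of densities if and only if the smoothness is at least $1/2$. All results hold equally for classical least squares over hard assignments.

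## 1 Introduction

A standard way to estimate the mechanism behind a network is to group its nodes into blocks and average the adjacency matrix over pairs of blocks. In dense graphs, the grouping with the smallest squared residual is minimax optimal [2]. Dufour, Naepels and Santoro [1] replace the grouping by a coupling between nodes and blocks whose second marginal is free, which gives an srGW barycenter. They view the free marginal as a regulariser, and recommend offering about $\sqrt n$ blocks and letting the useless ones empty out. For sparse graphs they state the minimax rate up to an additive term of size at most $1/n$, whose control they leave open.

This suggests a question: *what does the barycenter do with blocks that the signal does not need, and at what cost?*

An Erdős–Rényi graph $G(n,\rho)$ shows what can happen. Give one node a block of its own, and put its roughly $n\rho$ neighbours in a second block. A connection probability of $1$ between these blocks fits $n\rho$ edges exactly. The objective falls by about $2\rho/n$, and the estimation error rises by the same amount. This can be repeated until the blocks or the nodes run out. We prove that such stars, together with a version that has several nodes at the centre, account for all the excess over the minimax rate.

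**Contributions.**

1. We find the worst-case risk, up to universal constants, for every number of blocks $k$ and every minimum block size $m\ge0$ (Theorem 3.6). With $k=\lceil\sqrt n\rceil$, no size constraint and $\rho\le n^{-1/2}$, the barycenter of $G(n,\rho)$ does no better in order than the zero estimator.
2. At densities $k^{-o(1)}$ we obtain the sharp constant (Theorem 3.7). The effective noise level is the sub-Gaussian constant of an edge, which is much larger than its variance when $\rho$ is small.
3. For Hölder graphons we find the exact rate after optimal tuning, with and without a size constraint (Theorem 3.8 and Corollary 3.9).

**Related work.** The closest results are the upper bounds of Klopp, Tsybakov and Verzelen [3]. They attain the sparse minimax rate by bounding either the fitted probabilities from above or the block sizes from below. Size constraints also appear in [4, 5], and Giraud and Verzelen [6] add a constraint to relaxed $K$-means to prevent unbalanced partitions in very sparse graphs. These works give sufficient conditions. We know of no earlier matching lower bound for the estimator when the conditions fail.

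Singular value thresholding is analysed in [7, 8]. The srGW divergence comes from [9]. Recent work treats its consistency for block models [10] and its quantisation rates in Euclidean space [11]. Our proofs use independent rounding [12] and a split into light and heavy pairs modelled on Feige and Ofek [13].

**Structure of the paper.** Section 2 fixes the model and the objective. Section 3 states the results, and Section 4 discusses their scope. Appendix A lists the inequalities we quote, and Appendix B contains the proofs.

## 2 Setting and background

The adjacency matrix $E$ is symmetric with zero diagonal. Its entries above the diagonal are independent Bernoulli variables with means $\theta_{ij}\le\rho\le1$. Throughout we assume
$$n\rho\ge C_0\log n$$
for a sufficiently large universal constant $C_0$. The constants $c,C$ and those implicit in $\lesssim,\asymp$ are universal, except that for graphons they may depend on the smoothness parameters.

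Fix integers $2\le k\le n$ and $0\le m\le n/k$, and set
$$\Pi_{k,m}=\Big\{\pi\in\mathbb R_+^{n\times k}:\ \sum_a\pi_{ia}=\frac1n\ \ \forall i,\quad\sum_i\pi_{ia}\ge\frac mn\ \ \forall a\Big\}.$$
We identify a labeling $z:[n]\to[k]$ with the coupling $\mathbf 1\{z(i)=a\}/n$, and write $\mathcal Z_{k,m}$ for the labelings in $\Pi_{k,m}$. For a symmetric $B\in[0,1]^{k\times k}$, let
$$\mathcal L_E(\pi,B)=\sum_{i,j}\sum_{a,b}(E_{ij}-B_{ab})^2\pi_{ia}\pi_{jb},$$
and let $\mathcal L_E^\circ$ be the same sum restricted to $i\ne j$. Minimising $\mathcal L_E$ with $m=0$ gives the srGW barycenter of [1]. Taking $m=n/k$ gives the ordinary GW barycenter with uniform weights.

We measure the error by
$$\operatorname{err}(\pi,B)=\mathcal L_\theta^\circ(\pi,B).$$
For a labeling this is the usual loss $n^{-2}\sum_{i\ne j}(\theta_{ij}-B_{z(i)z(j)})^2$.

**SBMs and graphons.** In a stochastic block model (SBM), $\theta_{ij}=B^*_{z^*(i)z^*(j)}$ for $i\neq j$. The minimax risk over $k$-block SBMs is of order $r_k^*\wedge\rho^2$ [3], where
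$$r_k^*=\rho\Big(\frac{k^2}{n^2}+\frac{\log k}n\Big).$$

In the graphon model, $\theta_{ij}=\rho W(\xi_i,\xi_j)$ with $\xi_i$ independent and uniform on $[0,1]$. For $0<\alpha\le1$, the class $\mathcal H(\alpha,L)$ consists of the symmetric $W:[0,1]^2\to[0,1]$ with $|W(u,v)-W(u',v')|\le L(|u-u'|+|v-v'|)^\alpha$. The benchmark is the optimal rate attained in [3]:
$$r^*_\alpha=r_{\rm np}+\frac{\rho\log(n\rho)}n,\qquad r_{\rm np}=\rho^2(n^2\rho)^{-\alpha/(\alpha+1)}.$$

Singular value thresholding attains $k\rho/n$ for SBMs and $r_{\rm sp}=\rho^2(n\rho)^{-2\alpha/(2\alpha+1)}$ for graphons [8].

## 3 Main results

### 3.1 From soft to hard assignment

A single inequality covers the relaxed, combinatorial and rounded estimators.

**Definition 3.1 (Fit).** A pair $(\hat\pi,\hat B)$ with $\hat\pi\in\Pi_{k,m}$ is a *$(k,m)$-fit* if
$$\mathcal L^\circ_E(\hat\pi,\hat B)\le\min_{z\in\mathcal Z_{k,m},\,B}\mathcal L_E(z,B)+\frac k{n^2}\mathbf 1\{m=0\}.$$

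The function $\mathcal L_E^\circ(\cdot,B)$ is affine in each row of $\pi$. We can therefore make the rows deterministic one at a time without increasing it. We call this *sequential rounding*.

**Lemma 3.2.** Every minimiser of $\mathcal L_E$ or $\mathcal L_E^\circ$, over $\Pi_{k,m}$ or over $\mathcal Z_{k,m}$, is a $(k,m)$-fit. Sequentially rounding an srGW barycenter and recomputing the block averages gives a $(k,0)$-fit.

**Remark 3.3.** In [1], each node is instead sent to its heaviest block. The two rules agree on deterministic couplings. We avoid the heaviest-block rule because its cost need not be $O(1/n)$. For the empty graph and $B=I_2$, the uniform coupling is optimal with cost $1/2$. Breaking ties by smallest index sends every node to block $1$, at cost $1$.

### 3.2 Spare blocks are spent on noise

Put $\bar m=m\vee1$ and define
$$x=\frac1\rho\min\Big\{\frac{\log k}{\bar m},\ \log\frac e\rho\Big\},\qquad\Lambda=1+\frac{x}{\log^2(e+x)},$$
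$$r_{k,m}=\frac{\rho k^2}{n^2}+\frac\rho n\min\{k,\ \Lambda\log k\}.\tag{1}$$
The factor $\Lambda$ inflates the clustering term of $r_k^*$. For the free marginal, Lemma B.1 gives
$$r_{k,0}\asymp\frac{\rho k^2}{n^2}+\frac1n\min\Big\{k\rho,\ \frac{\log k}{\log(e/\rho)}\Big\}.\tag{2}$$

Let $N=E-\theta$, with zero diagonal. For a coupling $\pi$, write $Z=n\pi$ and
$$M_{ab}=\sum_{i\ne j}Z_{ia}Z_{jb},\qquad X_{ab}=\sum_{i\ne j}N_{ij}Z_{ia}Z_{jb},\qquad Q(\pi)=\sum_{a,b}\frac{X_{ab}^2}{M_{ab}},$$
with $0/0=0$. The quantity $Q(\pi)$ is the noise that survives block averaging. Define also the *gain*
$$G(\pi,B)=\|N\|_F^2-n^2\mathcal L_E^\circ(\pi,B),$$
which measures how much better $(\pi,B)$ fits the data than the truth does.

**Proposition 3.4.** With probability at least $1-Cn^{-3}$, we have $Q(\pi)\le Cn^2r_{k,m}$ for all $\pi\in\Pi_{k,m}$.

**Proposition 3.5.** Let $E\sim G(n,\rho)$ with $\rho\le1/2$. With probability at least $1-C/n$, there are $z\in\mathcal Z_{k,m}$ and $B$ with diagonal entries $\rho$ such that $G(z,B)\ge cn^2r_{k,m}$. If $k$ is at least a universal constant $k_0$, the probability is at least $1-Cn^{-3}$.

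The main construction behind Proposition 3.5 is greedy.

> **Algorithm 1 (Hubs and followers).** Input: integers $h,s,t$.
> 1. Fix disjoint blocks $H_1,\dots,H_h$ of size $s$. The other nodes form a pool.
> 2. For $a=1,\dots,h$, remove from the pool the $t$ nodes with the most neighbours in $H_a$. They form the block $F_a$.
> 3. Spread the rest of the pool evenly over the remaining $k-2h$ blocks.

### 3.3 Exact rates for srGW barycenters

**Theorem 3.6 (SBM).**

**(i)** With probability at least $1-Cn^{-3}$, every $(k,m)$-fit satisfies
$$\operatorname{err}(\hat\pi,\hat B)\le3\min_{z\in\mathcal Z_{k,m},\,B}\operatorname{err}(z,B)+Cr_{k,m}.$$

**(ii)** Let $E\sim G(n,\rho\wedge c_0)$, where $c_0>0$ is a small universal constant. With probability at least $1-C/n$, every $(k,m)$-fit satisfies $\operatorname{err}(\hat\pi,\hat B)\ge cr_{k,m}$.

Hence, over SBMs with $z^*\in\mathcal Z_{k,m}$, the worst-case risk of any $(k,m)$-fit is of order $r_{k,m}$.

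The squared GW distance from a block model to a constant graphon is at least its error. So (ii) also holds for the GW loss used in the experiments of [1].

**Theorem 3.7 (Sharp constant).** Let $E\sim G(n,\rho)$ with $\rho\le1/2$. Suppose that $\log(1/\rho)=o(\log k)$ and $k^2=o(n\log k)$ as $n\to\infty$. Then, uniformly over $(k,0)$-fits,
$$\operatorname{err}(\hat\pi,\hat B)=(4+o_P(1))\,\sigma_\rho^2\,\frac{\log k}n,\qquad\sigma_\rho^2=\frac{1-2\rho}{2\log\frac{1-\rho}\rho},\qquad\sigma^2_{1/2}=\frac14.$$

**Theorem 3.8 (Graphon).** Let $n\ge n_0(\alpha,L)$.

**(i)** The worst-case risk over $\mathcal H(\alpha,L)$ of any $(k,m)$-fit is of order $\rho^2k^{-2\alpha}+r_{k,m}$.

**(ii)** There is a graphon $W\in\mathcal H(\alpha,L)$, independent of $n$ and $\rho$, with the following property. With probability at least $1-C/n$, simultaneously for all $2\le k\le n$, every $(k,0)$-fit has error at least $c(\rho^2k^{-2\alpha}+r_{k,0})$.

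Part (ii) covers every rule for choosing $k$, including penalisation, cross-validation and an oracle that knows $\theta$.

**Corollary 3.9 (Optimal tuning).**

**(i)** With $m=0$ and the best choice of $k$, the worst-case risk over $\mathcal H(\alpha,L)$ is of order
$$\min\Big\{r_{\rm sp},\ \ r_{\rm np}+\frac{\log(n\rho)}{n\log(e/\rho)}\Big\}.$$

**(ii)** With the best deterministic choice of $(k,m)$, it is of order $r_\alpha^*$ if $\alpha\ge1/2$. If $\alpha<1/2$, it is of order
$$r_{\rm np}+\rho^2(n\rho)^{-4\alpha/(2\alpha+1)},$$
which is $O(r^*_\alpha)$ if and only if $\rho\gtrsim n^{-2/(3+2\alpha)}$.

For $\rho=n^{-\gamma}$, the optimally tuned srGW barycenter thus has three regimes.

| Sparsity | Exact rate | Compared with $r^*_\alpha$ |
|---|---|---|
| $0<\gamma\le\frac{1-\alpha}{2+\alpha}$ | $r_{\rm np}$ | optimal |
| $\frac{1-\alpha}{2+\alpha}<\gamma\le\frac1{2+2\alpha}$ | $1/n$ | slower by a power of $n$ |
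| $\frac1{2+2\alpha}<\gamma<1$ | $r_{\rm sp}$ | slower by a power of $n$ |

For Lipschitz graphons the first regime is empty.

**Comparison with prior work.** For hard assignments with $m\ge2$, Proposition 2.1 of [3] bounds the stochastic error by a multiple of
$$\Big(\rho+\frac{\log(n/m)}m\Big)\Big(\frac{k^2}{n^2}+\frac{\log k}n\Big).$$
Theorem 1 of [4] similarly requires $m\rho\gtrsim\log(en/m)$. Formula (1) replaces these bounds by the exact order, with three consequences.

- The condition $m\rho\gtrsim\log k$ suffices for the rate $r_k^*$. It is also necessary when $\rho\to0$, $k\to\infty$ and $k\le\sqrt n$. In that range, the condition $n\rho\gtrsim k\log k$ of [3, Corollary 2.2] cannot be weakened.
- For larger $k$ that condition can be unnecessary. With $m=\lfloor n/k\rfloor$ we have $r_{k,m}\lesssim r_k^*+k\log^2k/n^2$. This is $O(r_k^*)$ for *every* $k$ once $\rho\ge n^{-1/2}\log^{3/2}n$.
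- For the unconstrained barycenter, an additive $1/n$ as in [1, Corollary 3.6] cannot be removed. By (2), an error of at least that order occurs whenever $k\rho\ge1$.

## 4 Discussion

In sparse graphs, a free marginal rewards small blocks built around individual neighbourhoods. The relaxation is not the cause, since hard least squares has the same risk.

Our results concern fits in the sense of Definition 3.1. They do not describe a local solver that stops at a worse objective value, nor the heaviest-block rounding of a non-deterministic coupling. A solver that prunes its spare blocks may have smaller error than the barycenter. On $G(n,\rho)$, the proof of Theorem 3.6(ii) shows that a much smaller error is possible only if its objective value is worse than that of an explicit, easily computed labeling. Which initialisations avoid such labelings remains open, as does the range $n\rho\ll\log n$.

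## References

1. C. Dufour, U. Naepels, L. V. Santoro. Network learning with semi-relaxed Gromov-Wasserstein. arXiv:2606.02223, 2026.
2. C. Gao, Y. Lu, H. H. Zhou. Rate-optimal graphon estimation. *Ann. Statist.*, 2015.
3. O. Klopp, A. B. Tsybakov, N. Verzelen. Oracle inequalities for network models and sparse graphon estimation. *Ann. Statist.*, 2017.
4. E. Donier-Meroz, A. S. Dalalyan, F. Kramarz, P. Choné, X. D'Haultfoeuille. Graphon estimation in bipartite graphs with observable edge labels and unobservable node labels. arXiv:2304.03590.
5. C. Borgs, J. T. Chayes, H. Cohn, S. Ganguly. Consistent nonparametric estimation for heavy-tailed sparse graphs. arXiv:1508.06675.
6. C. Giraud, N. Verzelen. Partial recovery bounds for clustering with the relaxed $K$-means. arXiv:1807.07547.
7. S. Chatterjee. Matrix estimation by universal singular value thresholding. *Ann. Statist.*, 2015.
8. J. Xu. Rates of convergence of spectral methods for graphon estimation. *ICML*, 2018.
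9. C. Vincent-Cuaz, R. Flamary, M. Corneli, T. Vayer, N. Courty. Semi-relaxed Gromov-Wasserstein divergence and applications on graphs. *ICLR*, 2022.
10. S. Queric, C. Vincent-Cuaz, C. Bouveyron, M. Corneli. Bridging maximum likelihood and optimal transport for efficient inference and model selection in stochastic block models. arXiv:2605.28488.
11. F. Beier, S. Eckstein. Gromov-Wasserstein quantization and clustering: structure, rates, and algorithms. arXiv:2608.11016.
12. P. Raghavan, C. D. Thompson. Randomized rounding. *Combinatorica*, 1987.
13. U. Feige, E. Ofek. Spectral techniques applied to sparse random graphs. *Random Structures Algorithms*, 2005.
14. J. Lei, A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.*, 2015.
15. P. Klein, N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.*, 2015.
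16. A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.*, 2003.
17. M. Kearns, L. Saul. Large deviation methods for approximate probabilistic inference. *UAI*, 1998.

## A Background

Besides the Chernoff, Hoeffding and Bernstein inequalities, we use four published facts.

**(A1)** [14, Theorem 5.2] If $n\rho\ge\log n$, then $\|N\|_{\rm op}\le C\sqrt{n\rho}$ with probability at least $1-n^{-3}$.

**(A2)** [15] If $0<\rho,\varepsilon\le1/2$ and $\varepsilon^2s\rho\ge3$, then $\mathbb P(\operatorname{Bin}(s,\rho)\ge(1+\varepsilon)s\rho)\ge e^{-9\varepsilon^2s\rho}$.

**(A3)** [16] For independent $Y_i\ge0$ and $u>0$, $\mathbb P(\sum Y_i\le\sum\mathbb EY_i-u)\le\exp(-u^2/(2\sum\mathbb EY_i^2))$.

**(A4)** [17] If $Y$ is Bernoulli$(\rho)$, then $\mathbb Ee^{\lambda(Y-\rho)}\le e^{\sigma_\rho^2\lambda^2/2}$ for all real $\lambda$.

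## B Proofs

### B.1 Preliminaries

Write
$$\ell=\log k,\quad\psi=\rho\min\{k,\Lambda\ell\},\quad R=n^2r_{k,m}=\rho k^2+n\psi,\quad\operatorname{Err}=n^2\operatorname{err}.$$
Expanding the square gives
$$G=D-\operatorname{Err},\qquad D(\pi,B)=2\sum_{i\ne j}N_{ij}\big((ZBZ^\top)_{ij}-\theta_{ij}\big).$$
For $G(n,\rho)$ this becomes
$$G(\pi,B)=\sum_{a,b}\big[2(B_{ab}-\rho)X_{ab}-(B_{ab}-\rho)^2M_{ab}\big].\tag{3}$$
If $z\in\mathcal Z_{k,m}$ and $B$ has diagonal entries at most $\rho$, then every fit satisfies
$$G(\hat\pi,\hat B)\ge G(z,B)-n\rho^2-k\mathbf 1\{m=0\}.\tag{4}$$

Let $S_{ab}=\sum_{i\ne j}E_{ij}Z_{ia}Z_{jb}$. Given $\pi$, let $\mathbb E_z$ denote expectation over independent labels with $\mathbb P(z(i)=a)=Z_{ia}$. Since only pairs $i\ne j$ occur,
$$F(\pi)=\mathbb E_zF(z)\quad\text{for }F=M_{ab},\ S_{ab},\ X_{ab},\ D(\cdot,B),\ \operatorname{Err}(\cdot,B).\tag{5}$$
As $X^2/M=\sup_v(2vX-v^2M)$, it follows that $Q(\pi)\le\mathbb E_zQ(z)$.

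For a labeling with block sizes $n_a$, and for $a\le b$, a tilde denotes the corresponding sum over unordered node pairs. Thus $\tilde X_{ab}=X_{ab}$ for $a<b$ and $\tilde X_{aa}=X_{aa}/2$. For a fixed labeling, the sums belonging to different block pairs are independent. Whenever $\tilde M_{ab}>0$, we have $n_an_b/4\le\tilde M_{ab}\le n_an_b$.

*Proof of Lemma 3.2.* The first claim follows from $\mathcal L_E^\circ\le\mathcal L_E$ and $\mathcal Z_{k,m}\subset\Pi_{k,m}$. For the second, $\mathcal L_E^\circ$ increases neither under sequential rounding nor on passing to the averages $B'_{ab}=S_{ab}/M_{ab}$. The block averages of [1] include the zero diagonal, so they replace $B'_{aa}$ by $(1-1/n_a)B'_{aa}$. This adds $n^{-2}\sum_an_a(n_a-1)(B'_{aa}/n_a)^2\le k/n^2$. ∎

The function $f(y)=y/\log^2(e+y)$ is increasing, and $f(Ay)\le Af(y)$ for $A\ge1$.

**Lemma B.1.**

(a) $\rho\ell\le\psi\lesssim\ell/\log(e/\rho)$.

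(b) If $k\bar m\rho\le1$, then $\psi\asymp k\rho$. If $k\bar m\rho\ge1$, then $\psi\gtrsim1/\bar m$.

(c) If $m=0$, then (2) holds and $R\gtrsim k\sqrt{n\rho}$.

*Proof.* Let $x_1=\rho^{-1}\log(e/\rho)$. Then $x\le x_1$ and $\rho(1+f(x_1))\asymp1/\log(e/\rho)$, which gives (a).

If $k\bar m\rho\le1$, then $x\ge k\ell$, so $\Lambda\ell\ge\ell f(k\ell)\gtrsim k$. Now let $k\bar m\rho\ge1$. If $x=x_1$, then $\rho\Lambda\ell\gtrsim\ell/\log(e/\rho)\ge\bar m\geq 1$. Otherwise $x=\ell/(\bar m\rho)\le k\ell$, and
$$\rho\Lambda\ell\ge\frac{\ell^2}{\bar m\log^2(e+k\ell)}\gtrsim\frac1{\bar m}.$$
This proves (b).

For (c), formula (2) is immediate if $x=x_1$. Otherwise $k\rho<e$, and it follows from (a) and (b). Finally, (b) gives $R\gtrsim\min\{kn\rho,\ \rho k^2+n\}\ge k\sqrt{n\rho}$. ∎

### B.2 Upper bound on the fitted noise

Define $\phi(X,M)=\max_{|v|\le30\rho}(2vX-v^2M)$. This function is convex and positively homogeneous.

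**Lemma B.2 (Light pairs).** With probability at least $1-e^{-n}$, every labeling satisfies $\sum_{a,b}\phi(X_{ab},M_{ab})\lesssim\rho(k^2+n\ell)$.

*Proof.* Fix $z$. If $\phi(\tilde X,\tilde M)\ge\rho\tau$, then $|\tilde X|\ge\max\{\sqrt{\rho\tilde M\tau},\tau/60\}$. By Bernstein's inequality this has probability at most $2e^{-c\tau}$. Hence $\mathbb E\exp(c'\phi(\tilde X,\tilde M)/\rho)\le C$. Multiply over $a\le b$, apply Markov's inequality, and take a union bound over the $e^{n\ell}$ labelings. ∎

For an arbitrary labeling, let $T(z)$ be the sum of $\tilde S_{ab}^2/\tilde M_{ab}$ over those $a\le b$ with
$$n_a,n_b\ge\bar m/20\qquad\text{and}\qquad\tilde S_{ab}\ge e^2\rho\tilde M_{ab}>0.$$

**Lemma B.3 (Heavy pairs).** If $k\bar m\rho\ge1$, then $\max_zT(z)\lesssim\rho k^2+n\rho\Lambda\ell$ with probability at least $1-Cn^{-3}$.

*Proof.* For a pair of node sets, put $u=\tilde S/(\rho\tilde M)$ and $g(u)=u\log(u/e)$. Chernoff's bound reads
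$$\mathbb P(\tilde S\ge j)\le(e\rho\tilde M/j)^j.\tag{6}$$
It gives $\mathbb P(u\ge e^2,\ \rho\tilde Mg(u)\ge\tau)\le e^{-\tau}$.

There are at most $(en/n_b)^{2n_b}$ pairs of sets, equal or disjoint, with given sizes $n_a\le n_b$. Take $\tau=10n_b\log(en/n_b)$ and sum over the sizes. With probability at least $1-n^{-6}$, every such pair with $u\ge e^2$ satisfies
$$\rho n_au\le\rho n_ag(u)\le40\log(en/n_b).\tag{7}$$
We split the pairs counted in $T(z)$ into three classes, naming the blocks so that $n_a\le n_b$.

*Pairs with $n_b\le n/k^6$.* By (7),
$$\frac{\tilde S^2}{\tilde M}\le(\rho n_au)^2\frac{n_b}{n_a}\lesssim\frac{n_b\log^2(en/n_b)}{\bar m}\lesssim\frac n{k^3\bar m}.$$
These pairs contribute at most $Cn/(k\bar m)\le Cn\rho$.

*Pairs with $\tilde S=1$.* Let $w_i=1/n_{z(i)}$ if $n_{z(i)}\ge\bar m/20$, and $w_i=0$ otherwise. Then $\sum w_i\le k$ and $\|w\|^2\le20k/\bar m$. Here $\tilde S^2=\tilde S$, so by (A1) these pairs contribute at most
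$$2w^\top Ew\lesssim\rho k^2+\frac{k\sqrt{n\rho}}{\bar m}\lesssim\rho k^2+\frac n{\bar m^2}.$$
The last term is $O(n\psi)$ by Lemma B.1(b).

*The remaining pairs.* Inequality (7) gives $g(u)\lesssim\ell/(\rho\bar m)$. Also $u\le1/\rho$, so $g(u)\le x_1$. Hence $g(u)\le C_1x$. For $u\ge e^2$ we have $\log(e+g(u))\le4\log(u/e)$, and therefore
$$\frac u{\log(u/e)}=\frac{g(u)}{\log^2(u/e)}\le16f(g(u))\le C_2\Lambda.$$
Put $\lambda=1/(2C_2\rho\Lambda)$. For a fixed labeling and block pair, define
$$Y=\frac{\tilde S^2}{\tilde M}\,\mathbf 1\{\tilde S\ge2,\ u\ge e^2,\ g(u)\le C_1x\}.$$
When $Y>0$, we have $\lambda Y=\lambda\rho u\tilde S\le\frac12\tilde S\log(u/e)$. Using $e^y-1\le ye^y$ and (6),
$$\mathbb Ee^{\lambda Y}-1\le\sum_{j\ge2\vee e^2\rho\tilde M}\frac{\lambda j^2}{\tilde M}\Big(\frac{e\rho\tilde M}j\Big)^{j/2}\le e\lambda\rho\sum_{j\ge2}je^{1-j/2}\le C\lambda\rho.$$
Independence and a union bound over labelings now give, with probability at least $1-e^{-n}$,
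$$\max_z\sum_{a\le b}Y_{ab}\le C\rho k^2+\frac{n\ell+n}\lambda\lesssim\rho k^2+n\rho\Lambda\ell.\qquad∎$$

*Proof of Proposition 3.4.* For a labeling, let $U$ be the matrix whose columns are the normalised indicators of its nonempty blocks. By (A1),
$$Q(z)\le2\|U^\top NU\|_F^2\le2k\|N\|_{\rm op}^2\lesssim kn\rho.$$
The same bound holds for $Q(\pi)\le\mathbb E_zQ(z)$. By Lemma B.1(b), it remains to prove $Q(\pi)\lesssim\rho k^2+n\rho\Lambda\ell$ when $k\bar m\rho\ge1$.

Fix $\pi\in\Pi_{k,m}$. If $S_{ab}\le30\rho M_{ab}$, then $|X_{ab}|\le30\rho M_{ab}$, so $X_{ab}^2/M_{ab}=\phi(X_{ab},M_{ab})$. By (5), convexity and Lemma B.2, these pairs contribute at most $C\rho(k^2+n\ell)$.

For the other pairs, we must allow for the fact that rounding can violate the size constraint. Let $\mathcal A_{ab}$ be the event that the rounded blocks $a$ and $b$ both have at least $\bar m/20$ nodes. For $i\neq j$ we claim that
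$$\mathbb P(\mathcal A_{ab}\mid z(i)=a,\ z(j)=b)\ge1/2.$$
The probability is $1$ if $m\le20$. Otherwise the other nodes contribute to each block a sum of independent Bernoulli variables with mean at least $m-2$. Each block then fails with probability at most $e^{-(m-2)/8}<1/4$, which proves the claim.

It follows that $S_{ab}(\pi)\le2\mathbb E_z[S_{ab}(z)\mathbf 1_{\mathcal A_{ab}}]$. With $v=S_{ab}/M_{ab}>30\rho$,
$$\frac{X_{ab}^2}{M_{ab}}\le\frac{S_{ab}^2}{M_{ab}}=2vS_{ab}-v^2M_{ab}\le\mathbb E_z\big[(4vS_{ab}(z)-v^2M_{ab}(z))\mathbf 1_{\mathcal A_{ab}}\big].$$
The integrand is at most $4S_{ab}(z)^2/M_{ab}(z)$. It is positive only if $\mathcal A_{ab}$ holds and $S_{ab}(z)>7.5\rho M_{ab}(z)$. Since $7.5>e^2$, these pairs contribute at most $8\max_zT(z)$. Lemma B.3 completes the proof. ∎

**Lemma B.4.** Suppose the off-diagonal entries of $\theta$ lie in an interval of length $\delta\rho$, where $0<\delta\le1$. With probability at least $1-Cn^{-3}$, for all $\pi\in\Pi_{k,m}$ and all $B$,
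$$|D(\pi,B)|\le\frac{\operatorname{Err}(\pi,B)}{2\delta}+C\delta R.$$

*Proof.* Let $B^\pi_{ab}=M_{ab}^{-1}\sum_{i\ne j}\theta_{ij}Z_{ia}Z_{jb}$, taking any value in the interval when $M_{ab}=0$. With $\Delta=B-B^\pi$,
$$\operatorname{Err}(\pi,B)=\operatorname{Err}(\pi,B^\pi)+\sum M_{ab}\Delta_{ab}^2,\qquad D(\pi,B)=D(\pi,B^\pi)+2\sum X_{ab}\Delta_{ab}.$$
Put $J=\pm D-\operatorname{Err}/(2\delta)$, for either sign. Maximising over $\Delta$ gives
$$J(\pi,B)\le J(\pi,B^\pi)+2\delta Q(\pi).$$

By (5), $J(\pi,B^\pi)=\mathbb E_zJ(z,B^\pi)$. Apply the same decomposition at $z$. The entries of $B^\pi-B^z$ have the form $2\delta v$ with $|v|\le\rho/2$, so
$$J(z,B^\pi)\le J(z,B^z)+2\delta\sum_{a,b}\phi(X_{ab}(z),M_{ab}(z)).$$

Finally, $B^z$ does not depend on the noise, and $|B^z_{z(i)z(j)}-\theta_{ij}|\le\delta\rho$. Take $\tau=n\ell+n$. Bernstein's inequality and a union bound give, with probability at least $1-2e^{-n}$ and for all $z$,
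$$|D(z,B^z)|\le4\sqrt{\tau\rho\operatorname{Err}(z,B^z)}+3\delta\rho\tau.$$
Thus $J(z,B^z)\le11\delta\rho\tau$. Proposition 3.4 and Lemma B.2 bound the other two terms. ∎

### B.3 Constructing an overfitted labeling

Run Algorithm 1 on $G(n,\rho)$. Fix $y>0$ and let $\beta=\mathbb P(\operatorname{Bin}(s,\rho)\ge s\rho+y)$. Call round $a$ *successful* if every node of $F_a$ has at least $s\rho+y$ neighbours in $H_a$.

The edges examined in round $a$ are independent of the earlier rounds. If the pool has at least $2t/\beta$ nodes, Chernoff's bound shows that the round fails with conditional probability at most $e^{-t/4}$.

Set $B=\rho+y/s$ on the successful pairs $(H_a,F_a)$, and $B=\rho$ elsewhere. By (3),
$$G(z,B)\ge\frac{2ty^2}s\cdot\#\{\text{successful rounds}\}.\tag{8}$$

*Proof of Proposition 3.5.* It suffices to obtain the gains $c\rho k^2$ and $cn\psi$ separately. Take $k_0$ large, and assume $k\ge k_0$ in Steps 1 and 2.

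**Step 1: the term $\rho k^2$.** This term is $O(n\psi)$ unless $k^2\ge n$, so assume the latter. Fix a partition into blocks of size at least $\lfloor n/k\rfloor$. Take $B_{ab}=S_{ab}/M_{ab}$ for $a\ne b$, and $B_{aa}=\rho$.

The gain is $2\sum_{a<b}Y_{ab}$, where the variables $Y_{ab}=X_{ab}^2/M_{ab}$ are independent, with $\mathbb EY_{ab}\ge\rho/2$ and $\mathbb EY_{ab}^2\le4\rho$. By (A3), it is at least $c\rho k^2$ except with probability $e^{-c\rho k^2}\le n^{-3}$.

**Step 2: the term $n\psi$.** Set
$$s=\max\Big\{\bar m,\ \Big\lceil\frac\ell{\log(e/\rho)}\Big\rceil\Big\},\qquad\mu=s\rho,\qquad x'=\frac\ell\mu\in[x/2,x].$$

Suppose first that $s>n/k$. Then $s>\bar m$, so $s\le2\ell/\log(e/\rho)$. This is at most $4$ if $\rho\le n^{-1/2}$, and at most $2\log n$ otherwise. In both cases $s^3\lesssim n\rho$ and $k^2\ge n$. By Lemma B.1(a), $\rho k^2\ge\rho n^2/s^2\gtrsim ns\gtrsim n\psi$, so Step 1 suffices.

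Now let $s\le n/k$ and $h=\lfloor k/4\rfloor$. We will choose $t$ and $y$ such that
$$s\le t\le n/k,\qquad\beta\ge4t/n,\qquad kt\gtrsim n\rho,\qquad kty^2/s\gtrsim n\psi.\tag{9}$$
The first condition ensures that $z\in\mathcal Z_{k,m}$ and that the pool always has at least $n/2$ nodes. By the second, the number of successes stochastically dominates $\operatorname{Bin}(h,1-e^{-t/4})$.

This binomial is at least $h/10$ except with probability $e^{-cht}$. For $t<10$ this is Chernoff's bound, and for $t\ge10$ it follows from the union bound $2^he^{-9ht/40}$. The third condition gives $e^{-cht}\le n^{-3}$. The fourth, together with (8), gives the required gain.

It remains to verify (9), which we do in three cases.

*Case $\mu<8/k$.* Take $y=1/2$ and $t=\lfloor n\mu/8\rfloor$. Then $n/k\geq t\ge ns\rho/16\ge s$, and $\beta\ge1-e^{-\mu}\ge\mu/2\ge4t/n$. Also $kty^2/s\gtrsim kn\rho\ge n\psi$.

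In the other two cases take $t=\lfloor n/k\rfloor$. We then need $\beta\ge4/k$ and $y^2/s\gtrsim\psi$.

*Case $\mu\ge\ell/100$.* Take $y=\varepsilon\mu$ with $\varepsilon^2=\ell/(400\mu)\le1/4$. By (A2), $\beta\ge e^{-9\ell/400}\ge4/k$. Since $x\le200$, we have $y^2/s=\rho\ell/400\gtrsim\psi$.

*Case $8/k\le\mu<\ell/100$.* Here $x'>100$. Put
$$j_0=\frac\ell{4\log x'},\qquad j=1\vee\lfloor j_0\rfloor,\qquad y=j/2.$$
Since $j_0/\mu=x'/(4\log x')>4$, we have $j\ge j_0/2\ge2\mu$. Hence $\beta\ge\mathbb P(\operatorname{Bin}(s,\rho)\ge j)$. Since $x'\le x_1$, we also have $j_0/s\le\log(e/\rho)/(4\log x_1)\le1$, so $j\le s$.

If $j_0<1$, then $\beta\ge1-e^{-\mu}\ge\mu/2\ge4/k$. If $j_0\ge1$, then $j\le j_0\le\ell$, and
$$\beta\ge(\mu/j)^je^{-2\mu}\ge e^{-j\log x'-2\mu}\ge e^{-\ell/4-\ell/50}\ge4/k.$$
Finally, $y^2/s\gtrsim\rho\ell x'/\log^2x'\gtrsim\rho\Lambda\ell\ge\psi$.

**Step 3: $k<k_0$.** Now $R\asymp n\rho$. Start from a fixed partition into blocks $V_a$ of size at least $\lfloor n/k\rfloor$, and let $s=\lfloor n/(2k)\rfloor$. Fix $H\subset V_1$ of size $s$, and $s$ disjoint pairs in $(V_1\setminus H)\times V_2$. In each pair, put the node with more neighbours in $H$ into block $2$ and the other into block $1$. The block sizes do not change.

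Then $X_{12}$ is a sum of $s$ independent copies of $\max(Y,Y')-s\rho$, with $Y,Y'$ independent $\operatorname{Bin}(s,\rho)$, plus centred edge variables that played no part in the selection. Its variance is $O(n^2\rho)$. Its mean is
$$\frac s2\,\mathbb E|Y-Y'|\ge\frac s2\,\frac{(\mathbb E(Y-Y')^2)^{3/2}}{(\mathbb E(Y-Y')^4)^{1/2}}\gtrsim s\sqrt{s\rho}.$$
By Chebyshev's inequality, $X_{12}^2\gtrsim n^3\rho$ with probability at least $1-C/n$. Taking $B_{12}=S_{12}/M_{12}$ and $B=\rho$ elsewhere gives the gain $2X_{12}^2/M_{12}\gtrsim n\rho$. ∎

### B.4 Block models

*Proof of Theorem 3.6.* (i) Let $(z,B)$ attain the minimum. We may take its entries to be at most $\rho$. Lemma B.4 with $\delta=1$, inequality (4) and Lemma B.1 give
$$-\tfrac12\operatorname{Err}(\hat\pi,\hat B)+CR\ \ge\ G(\hat\pi,\hat B)\ \ge\ -\tfrac32\operatorname{Err}(z,B)-CR.$$

(ii) Replacing $\rho$ by $\rho\wedge c_0$ changes $R$ by a bounded factor, so assume $\rho\le c_0$. By Lemma B.1, $n\rho^2\lesssim c_0R$ and $k\mathbf 1\{m=0\}\lesssim R/\sqrt{n\rho}$. For $c_0$ small and $C_0$ large, Proposition 3.5 and (4) therefore give $G(\hat\pi,\hat B)\ge cR$.

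Since $\theta$ is constant off the diagonal, Lemma B.4 applies with any $\delta$. It gives
$$cR\le\frac{\operatorname{Err}(\hat\pi,\hat B)}{2\delta}+C\delta R.$$
Choose $\delta=c/(2C)$.

The statement on risks follows because $\operatorname{err}\le1$ and $r_{k,m}\ge n^{-2}$. ∎

*Proof of Theorem 3.7.* Put $A=4\sigma_\rho^2n\ell$. Since $\sigma_\rho^2\gtrsim1/\log(1/\rho)$, we have $n=o(A)$.

By (A4) and Gaussian integration, for $0<\lambda<1$,
$$\mathbb E\exp\big(\lambda\tilde X^2/(2\sigma_\rho^2\tilde M)\big)\le(1-\lambda)^{-1/2}.$$
Hence $\mathbb E\exp(\lambda Q(z)/(4\sigma_\rho^2))\le(1-\lambda)^{-k^2/2}$. Take a union bound over labelings, use $k^2=o(n\ell)$, and then let $\lambda\uparrow1$. This gives
$$\max_\pi Q(\pi)\le\max_zQ(z)\le(1+o_P(1))A.\tag{10}$$

For the lower bound, fix a small $\varepsilon>0$. Let $q=\max\{1-\rho,\frac12+\varepsilon\}$, and let $\kappa=\operatorname{KL}(q\|\rho)$ be the Bernoulli relative entropy. Then $2\varepsilon^2\le\kappa\le\log(1/\rho)$, and
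$$(q-\rho)^2/\kappa\ge2\sigma_\rho^2(1-4\varepsilon^2).$$
Indeed, the left side equals $2\sigma_\rho^2$ if $q=1-\rho$. Otherwise, by Taylor's formula, it equals $2u(1-u)$ for some $u$ with $|u-\frac12|\le\varepsilon$, while $\sigma_\rho^2\le1/4$.

Run Algorithm 1 with
$$h=\lfloor k/3\rfloor,\quad s=\lfloor(1-\varepsilon)\ell/\kappa\rfloor,\quad t=\lfloor(1-\varepsilon)n/h\rfloor,\quad y=(q-\rho)s.$$
Here $s\to\infty$ and $hs=o(n)$, so the pool keeps at least $\varepsilon n/2$ nodes. For $j=\lceil qs\rceil$, we have $s\operatorname{KL}(j/s\|\rho)\le s\kappa+\log(1/\rho)+\log(es)$. The standard lower bound on binomial coefficients then gives
$$\beta\ge(s+1)^{-1}e^{-s\operatorname{KL}(j/s\|\rho)}\ge k^{-1+\varepsilon-o(1)}.$$
So the pool exceeds $2t/\beta$, and all rounds succeed except with probability $he^{-t/4}=o(1)$. By (8), the gain is at least $((1-\varepsilon)^2(1-4\varepsilon^2)-o(1))A$. Since $\varepsilon$ is arbitrary, (4) gives $G(\hat\pi,\hat B)\ge(1-o_P(1))A$.

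At $\hat\pi$, put $U_{ab}=X_{ab}/M_{ab}$ and $\|V\|_M^2=\sum M_{ab}V_{ab}^2$. By (3),
$$G=\|U\|_M^2-\|\hat B-\rho-U\|_M^2,\qquad\|U\|_M^2=Q(\hat\pi).$$
Together with (10), this forces $\|U\|_M^2=(1+o_P(1))A$ and $\|\hat B-\rho-U\|_M^2=o_P(A)$. The triangle inequality gives $\operatorname{Err}=\|\hat B-\rho\|_M^2=(1+o_P(1))A$. ∎

### B.5 Graphons

*Proof of Theorem 3.8.* We start with (ii). We may assume $\rho\le c_0$, decreasing $c_0$ if needed, because the general case follows by using the graphon $c_0W$. Write $b=n^2\rho^2k^{-2\alpha}$.

**Step 1: a graphon with a flat half and a rough half.** Let $w(u)=\sum_{j\ge0}2^{-j\alpha}\cos(2\pi2^ju)$ if $\alpha<1$, and $w(u)=\cos(2\pi u)$ if $\alpha=1$. This function is even, periodic and $\alpha$-Hölder, and has mean zero. Define
$$K(u,v)=w(u-v)-w(u)-w(v)+w(0),$$
$$W(u,v)=\tfrac12+\varepsilon K\big((2u-1)_+,(2v-1)_+\big).$$
Choose $\varepsilon$ so that $W\in\mathcal H(\alpha,L)$ and the oscillation of $W$ is at most $\delta$, a small universal constant fixed in Step 3. Note that $W=1/2$ whenever one argument is at most $1/2$.

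Call node $i$ *flat* if $\xi_i\le1/2$, and *rough* otherwise. Place each rough node at the point $2\xi_i-1$ of the circle $\mathbb R/\mathbb Z$.

Let $u,u'$ be at circular distance $\Delta>0$. For $\alpha<1$, Parseval's identity gives
$$\int_0^1(K(u,v)-K(u',v))^2dv\ge2\sum_j2^{-2j\alpha}\sin^2(\pi2^j\Delta)\ge\Delta^{2\alpha},$$
on keeping the term with $2^j\Delta\in(1/4,1/2]$. For $\alpha=1$, the integral is at least $2\sin^2(\pi\Delta)\ge\Delta^2$. In both cases the integrand is at most $C\Delta^{2\alpha}$.

By the Hoeffding and Chernoff inequalities, the following hold with probability at least $1-C/n$.

- There are at least $n/3$ nodes of each kind.
- Any two rough nodes $i,i'$ at distance $\Delta$ satisfy $\sum_{j\ne i,i'}(\theta_{ij}-\theta_{i'j})^2\ge cn\rho^2\Delta^{2\alpha}$.
- For every $k\le n/\log^2n$, each of $20k$ equal arcs partitioning the circle holds at most $n/(20k)$ rough nodes.

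We condition on such latent positions.

**Step 2: bias.** Let $k\le n/\log^2n$, and take any labeling and any $B$. In each block, choose a maximal matching of rough nodes at distance at least $1/(40k)$. The unmatched rough nodes of a block lie in at most two arcs. So at most $n/10$ rough nodes are unmatched in total, and there are at least $n/10$ matched pairs.

Two matched nodes have the same fitted row. Their two rows therefore contribute at least $cn\rho^2k^{-2\alpha}$ to $\operatorname{Err}$. Summing over the pairs and using (5),
$$\operatorname{Err}(\pi,B)\ge c_1b\qquad\text{for all }\pi,B.\tag{11}$$

**Step 3: overfitting.** Let $k\ge4k_0$ and $k'=\lfloor k/4\rfloor$. The flat nodes span an Erdős–Rényi graph of density $\rho/2$. By Proposition 3.5 and (2), they admit a labeling with $k'$ blocks and gain at least $cR$, where $c$ is universal. Label the rough nodes by $k'$ equal intervals, and call the combined labeling $z$.

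Let $B^0$ equal $\rho W$ at the interval midpoints on pairs of rough blocks, and $\rho/2$ elsewhere. Then $\operatorname{Err}(z,B^0)\lesssim b$. Let $B$ be $B^0$ with the matrix from Proposition 3.5 inserted on the flat blocks. Since $B^0$ agrees with $\theta$ there, $G(z,B)\ge G(z,B^0)+cR$.

Apply Lemma B.4 both to the fit and to $(z,B^0)$. With (4), this gives
$$\frac{\operatorname{Err}(\hat\pi,\hat B)}{2\delta}\ge(c-2C\delta)R-n\rho^2-k-\Big(1+\frac1{2\delta}\Big)\operatorname{Err}(z,B^0).$$
Choose $\delta=c/(4C)$, and absorb $n\rho^2+k$ as in Theorem 3.6(ii). We obtain
$$\operatorname{Err}(\hat\pi,\hat B)\ge c_2R-C_3b.\tag{12}$$
The failure probability is $O(n^{-3})$ for each $k$, so we may take a union bound over $k$.

**Step 4: conclusion.** For $4k_0\le k\le n/\log^2n$, a positive combination of (11) and (12) gives $\operatorname{Err}\gtrsim R+b$. For smaller $k$ we have $R\lesssim n\rho\lesssim b$, and (11) suffices. For larger $k$ we have $b=o(\rho k^2)$, and (12) suffices. This proves (ii).

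For the lower bound in (i), combine Theorem 3.6(ii) with (11), noting again that $b\lesssim R$ when $k>n/\log^2n$.

For the upper bound in (i), sort the $\xi_i$ and cut them into $k$ consecutive groups of size $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$. The diameter of a group is a sum of fewer than $2n/k$ uniform spacings, so its second moment is at most $4/k^2$. The expected approximation error is therefore $O(\rho^2k^{-2\alpha})$. Now apply Theorem 3.6(i) conditionally on the $\xi_i$. ∎

*Proof of Corollary 3.9.* Put $d=n\rho$ and
$$k_1=d^{1/(2\alpha+1)},\qquad k_2=k_1^2,\qquad k_3=(nd)^{1/(2\alpha+2)}.$$
These values balance $\rho^2k^{-2\alpha}$ against $k\rho/n$, $k/n^2$ and $\rho k^2/n^2$ respectively. The resulting minima are of order $r_{\rm sp}$, $\rho^2d^{-4\alpha/(2\alpha+1)}$ and $r_{\rm np}$. In particular, the risk is always at least $cr_{\rm np}$.

(i) By (2), the choices $k\asymp k_1$ and $k\asymp k_3\wedge d^{1/(2\alpha)}$ attain the two terms of the minimum. Conversely, the risk is at least $cr_{\rm sp}$ if $k\le k_1$ or if the minimum in (2) equals $k\rho$. In the remaining case $\log k\gtrsim\log d$, which gives the second term. Theorem 3.8(ii) extends this lower bound to random $k$.

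(ii) For the upper bounds take $m=\lfloor n/k\rfloor$, so that $x\le2k\ell/d$.

If $\alpha\ge1/2$, choose $k\asymp k_3\wedge(d/\log d)$. Then $\Lambda\lesssim1$, and the risk is $O(r^*_\alpha)$. For the lower bound, either $k\le k_1$ and the bias is at least $r_{\rm sp}\gtrsim\rho\log d/n$, or $\psi\ge\rho\ell\gtrsim\rho\log d$.

If $\alpha<1/2$, choose $k\asymp k_2\wedge k_3$. Since $k_2/d$ is a positive power of $d$,
$$\frac\psi n\lesssim\frac{\rho\log k_2}n\Big(1+f\Big(\frac{2k_2\log k_2}d\Big)\Big)\lesssim\frac{k_2}{n^2}=\rho^2d^{-4\alpha/(2\alpha+1)}.$$
Conversely, Lemma B.1(b) gives $n\psi\gtrsim\min\{kd,\ n/\bar m\}\ge k$ for every admissible $m$, which yields the matching lower bound.

Finally, $\rho^2d^{-4\alpha/(2\alpha+1)}$ exceeds $\rho\log d/n$ by an unbounded factor. It is $O(r_{\rm np})$ exactly when $k_3\lesssim k_2$, that is, when $\rho\gtrsim n^{-2/(3+2\alpha)}$. ∎
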